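# One Judgment Is Not Enough: Sharp Limits of KL-Robust Routing for Stochastic LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust routers choose between reasoning and non-reasoning LLM judges so as to stay accurate and within budget under KL-bounded query shift. Their theory treats judges as deterministic, although the training verdicts are sampled. We determine how well any learner can route when each mode is called $k$ times, independently, on each training query. Our bounds are worst-case and assume no smoothness across queries. The exact constants concern learners that select from a finite class, with unlimited training queries and no binding budget. For a fixed KL radius $\delta$, the optimal regret is $(c_*+o(1))\delta/k$ as $k\to\infty$, where $c_*=\max_{u>0}\tanh^2(u)/(2u)\approx0.2913$. Averaging the $k$ verdicts can instead lose order $\sqrt{\delta/k}$. For reweighting at a temperature $\tau\to0$, there is a sharp threshold at $k=1/(2\tau)$: the optimal regret vanishes above it and tends to an explicit positive constant below it. We also prove lower bounds for arbitrary randomized routers, for finitely many queries, and for meeting a robust budget.

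## 1. Introduction

Reasoning makes an LLM judge more accurate on some queries and considerably more expensive. RACER (Zhang et al., 2026) learns when to use it by optimizing worst-case accuracy under a worst-case budget. Both worst cases range over a KL ball of query distributions, and the algorithm handles them by exponentially reweighting the training queries at a temperature $\tau$.

That analysis assumes deterministic judges, and its authors remark that the stochastic case is a ready extension. Their experiments are already stochastic, with one verdict sampled per mode and query. The optimization problem does extend once each query's error probability is known. Learning it is harder, because a robust objective must distinguish a difficult query from an unlucky sample. A change in traffic can make difficult queries more frequent, but it cannot select the decoder's random seed. We therefore ask:

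*How much robustness can be learned from $k$ judgments per query?*

Our **contributions** are the following worst-case results, which assume no smoothness across queries. The first two concern selection from a finite class with unlimited queries and no binding budget.

- As $\tau\to0$ with $2k\tau\to a$, the optimal regret at temperature $\tau$ tends to $\sqrt{1-a}-a\operatorname{artanh}\sqrt{1-a}$ for $a<1$, and to zero for $a\ge1$.
- At a fixed radius $\delta$, the optimal regret is $(c_*+o(1))\delta/k$. Reaching regret $\varepsilon\to0$ thus takes about $0.29\,\delta/\varepsilon$ calls per query. RACER's objective applied to averaged verdicts needs at least $\delta/(4\varepsilon^2)$.
- The number of queries needed at low temperature has three phases, with boundaries at $k\tau=1/2$ and $k\tau=1$.
- Randomized routers do not escape these limits. When costs lie in $[0,1]$, certifying a small robust budget $C$ to within a factor of two takes order $\delta/C$ calls per query.

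## 2. Does Averaging Repeated Judgments Suffice?

Let $\rho$ be the query distribution, and let $f(z)\in[0,1]$ be an expected error or cost on query $z$. We study two risks:

$$
\mathsf R_\delta(f)=\sup_{D_{\rm KL}(\tilde\rho\|\rho)\le\delta}\mathbb E_{\tilde\rho}f,
\qquad
\mathsf S_\tau(f)=\sup_{\tilde\rho}\big\{\mathbb E_{\tilde\rho}f-\tau D_{\rm KL}(\tilde\rho\|\rho)\big\}.
$$

The first is the population form of RACER's objective. The maximizer in the second is RACER's reweighting at temperature $\tau$. For $\delta,\tau>0$, standard duality (Ahmadi-Javid, 2012) gives

$$
\mathsf S_\tau(f)=\tau\log\mathbb E_\rho e^{f/\tau},
\qquad
\mathsf R_\delta(f)=\inf_{\tau>0}\{\mathsf S_\tau(f)+\tau\delta\}. \tag{1}
$$

We write $\mathsf F$ for either risk. Both depend only on the law $\nu$ of $f$, so we also write $\mathsf F(\nu)$.

Consider one judge that flips a fair coin on every query, and another that is always wrong on half of the queries and always right on the rest. With one call per query, their verdicts have the same law. Yet at $\delta=\log2$ their robust errors are $1/2$ and $1$.

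The natural repair is the *averaging rule*: average $k$ verdicts per query, then minimize the empirical risk $\mathsf F$ of the averages. This rule improves only slowly with $k$.

**Proposition 2.1.** Let the averaging rule choose between the two constant routers. The supremum over instances of its large-sample regret is at least $\frac12\min\{1,\sqrt{\delta/k}\}$ for $\mathsf R_\delta$. For $\mathsf S_\tau$ it is at least

$$
\psi(k\tau):=\max_{0\le p\le1}\big\{k\tau\log(1-p+pe^{1/(k\tau)})-p\big\}>0 .
$$

## 3. Moment-Certified Routing

### 3.1. Notation

A query $z$ consists of a prompt, two responses and a preference label. We identify the set of queries with $\mathbb N$. A call to mode $a\in\{0,1\}$ returns an error in $\{0,1\}$ and a cost, rescaled to $[0,1]$. Their means are $\ell(z,a)$ and $c(z,a)$, and calls are independent given $z$. An *instance* specifies $\rho$ and these conditional laws, with no further restriction.

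A router $\pi:\mathbb N\to[0,1]$ gives the probability of choosing the reasoning mode $a=1$. Put $\ell_\pi=(1-\pi)\ell(\cdot,0)+\pi\ell(\cdot,1)$, and define $c_\pi$ likewise. The learner sees $n$ independent queries from $\rho$, with $k$ calls to each mode on each query.

For a finite class $\Pi$, define

$$
\mathrm{Reg}_{n,k}(\mathsf F,\Pi)=\inf_{\hat\pi}\sup_{\text{instances}}\mathbb E\Big[\mathsf F(\ell_{\hat\pi})-\min_{\pi\in\Pi}\mathsf F(\ell_\pi)\Big],
$$

where the infimum is over possibly randomized learners with output in $\Pi$. The optimal regret with unlimited queries is

$$
\mathrm{Reg}_k(\mathsf F)=\sup_{\Pi\text{ finite}}\ \inf_n\ \mathrm{Reg}_{n,k}(\mathsf F,\Pi).
$$

Let $\Pi_G$ be the class of $\{0,1\}$-valued routers that depend only on $z\bmod G$. Thus $\Pi_1$ consists of All-Instruct and All-Reasoning.

For laws on $[0,1]$, write $\nu_0\sim_k\nu_1$ if their first $k$ moments agree, and set

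$$
\Delta_k(\mathsf F)=\sup\{\mathsf F(\nu_1)-\mathsf F(\nu_0):\nu_0\sim_k\nu_1\}.
$$

Define $\Delta_{k,\zeta}(\mathsf F)$ in the same way, allowing each of these moments to differ by $2\zeta$.

### 3.2. Proposed Method

Products of independent verdicts give unbiased estimates of the moments of $\ell_\pi$, as in Tian et al. (2017). We certify a router by the largest risk compatible with these estimates.

> **Algorithm 1: Moment-certified routing**
>
> **Input:** data, finite class $\Pi$, risk $\mathsf F$, budget $C$, confidence parameter $\alpha$.
>
> 1. Set $\zeta=\sqrt{\log(4k|\Pi|/\alpha)/(2n)}$.
> 2. For each $\pi$, let $X_{is}$ be the $\pi(z_i)$-weighted average of the two modes' errors on call $s$ to query $i$.
> 3. For $1\le j\le k$, compute $\hat m_j=\frac1n\sum_i\binom kj^{-1}\sum_{S\subseteq[k],\,|S|=j}\prod_{s\in S}X_{is}$.
> 4. Let $U_\ell(\pi)$ be the largest $\mathsf F(\nu)$ among laws on $[0,1]$ whose $j$-th moment is within $\zeta$ of $\hat m_j$ for every $j\le k$. Use $1$ if there is no such law.
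> 5. Compute $U_c(\pi)$ from the costs in the same way.
> 6. Return a minimizer of $U_\ell$ subject to $U_c\le C$. If no router is certified, return All-Instruct.

**Proposition 3.1.** With probability at least $1-\alpha$, every $\pi\in\Pi$ satisfies

$$
0\le U_\ell(\pi)-\mathsf F(\ell_\pi)\le\Delta_{k,\zeta}(\mathsf F),
\qquad
0\le U_c(\pi)-\mathsf F(c_\pi)\le\Delta_{k,\zeta}(\mathsf F).
$$

Moreover, $\Delta_{k,\zeta}(\mathsf F)\to\Delta_k(\mathsf F)$ as $\zeta\to0$, and $\frac12\Delta_k(\mathsf F)\le\mathrm{Reg}_k(\mathsf F)\le\Delta_k(\mathsf F)$.

On this event, every certified router meets the robust budget. The output's robust error exceeds by at most $\Delta_{k,\zeta}$ that of any router in $\Pi$ with robust cost at most $C-\Delta_{k,\zeta}$.

## 4. Theoretical Results

We first treat unlimited queries, for the temperature and then for the radius. We then turn to finite samples, randomized routers and budgets. All proofs are in Appendix A.

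### 4.1. The Lowest Learnable Temperature

Define

$$
\omega(a)=\sqrt{1-a}-a\operatorname{artanh}\sqrt{1-a}\qquad(0<a<1),
$$

with $\omega(0)=1$ and $\omega(a)=0$ for $a\ge1$. This function is continuous, and it is positive on $[0,1)$.

**Theorem 4.1 (Temperature Threshold).**

(i) If $\tau\to0$ and $2k\tau\to a\in[0,\infty]$, then $\mathrm{Reg}_k(\mathsf S_\tau)$ and $\Delta_k(\mathsf S_\tau)$ both tend to $\omega(a)$.

(ii) For all $k$ and $\tau$, we have $\Delta_k(\mathsf S_\tau)\ge\omega(2k\tau)-\tau\log2$.

(iii) Let $r=1/(2\tau(k+1))$. Then $\Delta_k(\mathsf S_\tau)\ge2\tau\operatorname{artanh}(\tanh^{k+1}r)$. If $r<1$ and $b:=\frac{1+r}{1-r}(re^{1-r})^{k+1}<1$, then $\Delta_k(\mathsf S_\tau)\le2\tau\operatorname{artanh}b$.

At a fixed temperature, both bounds in (iii) are $k^{-(1+o(1))k}$. Regret $\varepsilon$ therefore takes $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ calls per query. The averaging rule needs at least order $1/(\tau\varepsilon)$, as $p=1/2$ in Proposition 2.1 shows.

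### 4.2. Optimal Regret for a KL Ball

Recall that $c_*=\max_{u>0}\tanh^2(u)/(2u)$.

**Theorem 4.2 (Sharp Constant for a Fixed Radius).**

(i) For all $\delta>0$ and $k\ge2$,

$$
c_*\min\{\delta/k,\,2\}\le\Delta_k(\mathsf R_\delta)\le\frac{12\,\delta}{k+1}.
$$

The lower bound also holds for $k=1$.

(ii) For fixed $\delta>0$, both $k\,\mathrm{Reg}_k(\mathsf R_\delta)$ and $k\,\Delta_k(\mathsf R_\delta)$ tend to $c_*\delta$ as $k\to\infty$.

The two judges of Section 2 give $\Delta_1(\mathsf R_\delta)\ge\sqrt\delta/2$ for $\delta\le1$. For small radii, a second call therefore already reduces the regret from $\Omega(\sqrt\delta)$ to $O(\delta)$.

The main step toward (ii) is Lemma A.4. It shows that matching $k$ moments costs at most an additive $(c_*+o(1))/k$ in temperature, simultaneously at all temperatures.

### 4.3. The Number of Training Queries

**Theorem 4.3 (Three Phases).** Let $\tau\to0$, $k\tau\to\kappa\in[0,\infty]$ and $\tau\log n\to\lambda\in(0,\infty)$. Call the problem *learnable* if $\mathrm{Reg}_{n,k}(\mathsf S_\tau,\Pi)\to0$ for every fixed finite $\Pi$.

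(i) If $\kappa\ge1$, it is learnable for $\lambda>1$ and not for $\lambda<1$. The lower bound holds even for deterministic judges.

(ii) If $\frac12\le\kappa<1$, it is learnable for $\lambda>4$ and not for $\lambda<2-\kappa+\kappa\log\kappa$. The latter bound is strictly greater than $1$.

(iii) If $\kappa<\frac12$, it is not learnable for any $\lambda$.

Thus stochastic judges have the same query exponent as deterministic ones exactly when $\kappa\ge1$. We do not determine the exact exponent in the middle phase.

**Proposition 4.4.** For all $n,k,\delta$ and $\zeta\in(0,1)$,

$$
\mathrm{Reg}_{n,k}(\mathsf R_\delta,\Pi_1)\ge\frac18\min\Big\{1,\frac{\delta}{\min\{k,\log4n\}}\Big\},
\qquad
\Delta_{k,\zeta}(\mathsf R_\delta)\le\frac{\delta+3}{\min\{(k+1)/3,\ \log(1/\zeta)\}}.
$$

For fixed $\delta$ and $|\Pi|$, Algorithm 1 with $\alpha=1/n$, run on $\min\{k,\lceil\log n\rceil\}$ of the calls, therefore attains the optimal worst-case order $1/\min\{k,\log n\}$.

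### 4.4. Randomized Routers and Robust Budgets

RACER's theory uses a convex class of routers. The next result applies to every class containing the two constant routers, convex or not.

**Theorem 4.5 (Arbitrary Routers).** Fix $n$ and $k$, and let a learner output any $\hat\pi:\mathbb N\to[0,1]$. Its worst-case expected excess risk over the better router in $\Pi_1$ is at least $\Delta_k(\mathsf R_\delta)/4$ for $\mathsf R_\delta$. It is at least $\omega(2k\tau)^2/4-\tau\log2$ for $\mathsf S_\tau$.

Token counts are also random. Call a learner *$\alpha$-safe* if $\mathbb P(\mathsf R_\delta(c_{\hat\pi})\le C)\ge1-\alpha$ on every instance where mode $0$ has zero cost.

**Theorem 4.6 (Forced Underuse of Reasoning).** Let $C,\alpha\in(0,1)$ and $u=kC/\delta$.

(i) Suppose $u\le1$. For every $n$ and every $\alpha$-safe learner, there is an instance where mode $0$ is free and always wrong, All-Reasoning is always right and has robust cost at most $C/2$, and yet

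$$
\mathbb E\,\mathbb E_\rho\hat\pi\le2\alpha+\max\{C,\ u\log(60/u)\}.
$$

(ii) Suppose $u\ge24$ and $k\ge2$. For all sufficiently large $n$, with probability at least $1-\alpha$, Algorithm 1 certifies every router in $\Pi$ whose robust cost is at most $C/2$.

Zhang et al. (2026) list overly cautious routing at large radii among their limitations. Part (i) shows that, for small $C$ and $\alpha$ and for $k\ll\delta/C$, every safe learner shares this limitation on some instance.

## 5. Numerical Illustration

Table 1 evaluates the formulas above. No experiments are involved.

**Table 1.** Worst-case regret for $\mathsf S_\tau$ with unlimited queries, in the limit $\tau\to0$.

| $k\tau$ | 1/8 | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|---|
| Averaging rule, at least $\psi(k\tau)$ | 0.615 | 0.417 | 0.237 | 0.123 | 0.062 |
| Optimal, $\omega(2k\tau)$ | 0.537 | 0.266 | 0 | 0 | 0 |

RACER's benchmark experiments use $k=1$ and reward temperature $\tau=1$. In that setting, Theorem 4.1(iii) and Proposition 3.1 give a worst-case regret of at least $0.06$ for every learner. With $k=4$, the optimal regret is below $0.0023$, while the averaging rule can still lose $0.031$.

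## 6. Related Work

**LLM Routing.** Routers such as RouteLLM (Ong et al., 2025) optimize mean performance, which one call per query estimates without bias. RACER adds KL robustness and analyzes optimization with deterministic scores. Recent empirical work measures how sampling noise inflates apparent routing gains (arXiv:2612.44314). Our lower bounds concern an error that persists with unlimited queries.

**Robustness to Covariate Shift.** Hu et al. (2018) show that adversarially reweighting realized zero-one losses can fail to produce a more robust classifier. Duchi et al. (2023) instead apply robustness to the conditional risk. They handle subpopulation shifts by averaging replicates or assuming smoothness, and theirs is the closest earlier formulation. Bias from finitely many inner samples, and corrections for it, are also studied in nested simulation (Gordy and Juneja, 2010) and conditional stochastic optimization (He and Kasiviswanathan, 2023). We identify the limit of all such corrections for the two KL risks.

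**Binomial Mixtures.** Tian et al. (2017) recover the law of the success probability from $k$ trials per item with optimal Wasserstein error $\Theta(1/k)$. Singh and Singh (2026) study the corresponding moment problem for pass@$k$. Wasserstein recovery does not yield our bounds. The Bernoulli$(h)$ law is at distance $h$ from the point mass at zero, yet its risk $\mathsf R_\delta$ is at least $\min\{1,\delta/\log(1/h)\}$. Wasserstein error $1/k$ alone thus guarantees no better than order $1/\log k$.

**Polynomial Methods.** Pairing polynomial estimators with moment-matching priors follows Lepski et al. (1999) and Wu and Yang (2016). The growth inequality in Lemma A.2, and the role of $[0,2k]$ for the weight $e^{-x}$, are classical in weighted approximation (Saff and Totik, 1997). The random Chebyshev expansion in Lemma A.4 is a known device (Sachdeva and Vishnoi, 2014). To our knowledge, the statistical thresholds, the temperature-shift lemma and the constant $c_*$ are new.

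## 7. Conclusion and Limitation

The number of judgments per query limits the KL robustness that any router can learn. Asymptotically, $k$ calls support temperatures down to $1/(2k)$ and leave regret $c_*\delta/k$ at radius $\delta$. Moment certificates attain both limits.

These are worst-case results. Structure that lets a learner pool similar queries may avoid them. Our $k$ caps the calls to each query, so the bounds in $k$ do not cover designs that limit only the average number of calls. The upper bounds can require exponentially many queries, as Section 4.3 shows is necessary, and we make no computational claim for large router classes. For arbitrary randomized routers, our lower bounds have weaker constants.

## Appendix A. Theoretical Analysis

### A.1. Preliminaries

Write $\langle x\rangle$ for the point mass at $x$, $\nu(p)$ for $\int p\,d\nu$, and $T_d$ for the Chebyshev polynomial of degree $d$. Put

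$$
g(s)=\operatorname{arcosh}(2/s-1)=2\operatorname{artanh}\sqrt{1-s}\qquad(0<s\le1),
$$

and $g(s)=0$ for $s\in[1,\infty]$. Direct calculation gives, for $0<s\le1$,

$$
e^{g(s)}=\frac{(1+\sqrt{1-s})^2}{s}\le\frac4s,
\qquad
\omega(a)=\frac12\int_a^\infty g,
\qquad
c_*=\max_{0<s<1}\frac{1-s}{g(s)}.
$$

The function $\tanh^2(u)/u$ increases whenever $\sinh2u<4u$, which holds on $(0,1]$. Hence a maximizer $s_*$ satisfies $g(s_*)>2$. Also $0.29<\tanh^2(1)/2\le c_*\le1/2$.

The risk $\mathsf S_\tau$ is nonincreasing in $\tau$ and weakly continuous in $\nu$. The infimum in (1) may be restricted to $\tau\le1/\delta$, and rounding $\tau$ up to a multiple of $\eta$ increases the objective by at most $\eta\delta$. So $\mathsf R_\delta$ is a uniform limit of finite minima of continuous functions. Both risks are therefore uniformly continuous on the compact space of laws on $[0,1]$.

We use one lower bound repeatedly. Suppose $s<1$, $\nu\{s\}\ge1-q$ and $\nu\{1\}\ge qh$. Then $(1-q)\langle s\rangle+q\langle1\rangle$ has divergence at most $q\log(1/h)$ from $\nu$, so

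$$
q\log(1/h)\le\delta\quad\Longrightarrow\quad\mathsf R_\delta(\nu)\ge s+q(1-s). \tag{2}
$$

Finally, $(m/3)^m/m!$ decreases in $m$. Comparison with a geometric series gives, for $0\le t\le(k+1)/3$,

$$
\sum_{j>k}\frac{t^j}{j!}\le\frac32\cdot\frac{((k+1)/3)^{k+1}}{(k+1)!}\le
\begin{cases}1/3,&k\ge1,\\ 1/4,&k\ge2.\end{cases} \tag{3}
$$

### A.2. From Moment Matching to Routing

A *random instance* takes $\rho$ uniform on $\{1,\dots,N\}$, draws the mean scores independently from specified laws, and returns Bernoulli scores. We let $N\to\infty$ with $n$ and $k$ fixed. The sampled queries are distinct with probability at least $1-n^2/N$.

On that event, means drawn from $\nu$ produce independent strings in $\{0,1\}^k$. Their law $B(\nu)$ gives probability $\nu(x^j(1-x)^{k-j})$ to each string with $j$ ones. Thus $\nu_0\sim_k\nu_1$ implies $B(\nu_0)=B(\nu_1)$.

**Lemma A.1.**

(a) If $\nu_0\sim_k\nu_1$, then for all $n$ and $G$,

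$$
\mathrm{Reg}_{n,k}(\mathsf F,\Pi_G)\ge(1-2^{-G})\Big[\min_{1/G\le w\le1}\mathsf F\big((1-w)\nu_0+w\nu_1\big)-\mathsf F(\nu_0)\Big].
$$

(b) If $B(\nu_0)^{\otimes n}$ and $B(\nu_1)^{\otimes n}$ are within total variation $v\le1/2$, then

$$
\mathrm{Reg}_{n,k}(\mathsf F,\Pi_1)\ge(\tfrac12-v)\big(\mathsf F(\nu_1)-\mathsf F(\nu_0)\big).
$$

(c) Let mode $0$ have constant mean score $y$, and let mode $1$ have means $x_z$ drawn from $\nu$. For any learned $\hat\pi:\mathbb N\to[0,1]$, put $\bar\pi=\mathbb E_\rho\hat\pi$. With $X\sim\nu$,

$$
\mathsf F\big((1-\hat\pi)y+\hat\pi x\big)\ge\mathsf F\big((1-\bar\pi)y+\bar\pi X\big)-o_{\mathbb P}(1).
$$

*Proof.* (a) Draw $\pi^\circ$ uniformly from $\Pi_G$. At each query, draw the mean error of mode $\pi^\circ(z)$ from $\nu_0$ and that of the other mode from $\nu_1$. Set all costs to zero. Given distinct queries, the data are independent of $\pi^\circ$, so $\mathbb P(\hat\pi\ne\pi^\circ)\to1-2^{-G}$.

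By the law of large numbers and continuity, each $\pi\in\Pi_G$ has risk tending in probability to $\mathsf F((1-w)\nu_0+w\nu_1)$. Here $w$ is the fraction of residue classes on which $\pi\ne\pi^\circ$. Regret is nonnegative, and its worst case is at least its average. This proves (a).

(b) Use the same construction with $G=1$. Given distinct queries, the two data laws are within total variation $2v$. Any learner therefore errs with probability at least $1/2-v-o(1)$.

(c) Condition on the data and the learner's randomness. The unsampled $x_z$ remain independent with law $\nu$. By Chebyshev's inequality, each moment of $(1-\hat\pi(z))y+\hat\pi(z)x_z$ under $\rho$ is within $o_{\mathbb P}(1)$ of the corresponding moment of $(1-\hat\pi(z))y+\hat\pi(z)X$, where $X$ is independent of $z$.

Moments metrize weak convergence on $[0,1]$, so the two risks differ by $o_{\mathbb P}(1)$. By Jensen's inequality conditional on $X$, replacing $\hat\pi(z)$ with $\bar\pi$ cannot increase any exponential moment. Now apply (1). ∎

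**Proof of Proposition 3.1.** Given $z_i$, the $X_{is}$ are independent with mean $\ell_\pi(z_i)$. So $\hat m_j$ averages $n$ independent $[0,1]$-valued variables with mean $\mathbb E_\rho\ell_\pi^j$, and likewise for costs. Hoeffding's inequality puts all $2k|\Pi|$ estimates within $\zeta$ of their means with probability at least $1-\alpha$. Each true law is then feasible in Step 4, which gives the certificate bounds.

Compactness and continuity give $\Delta_{k,\zeta}\to\Delta_k$. Taking $C=1$, $\alpha=1/n$ and $n\to\infty$ yields $\mathrm{Reg}_k\le\Delta_k$. Lemma A.1(a) with $G=1$ gives the lower bound. ∎

**Proof of Proposition 2.1.** Let mode $1$ err with probability $p\in(0,1)$ on every query. Its true risk is $p$, but its empirical risk tends to $A=\mathsf F(\mathrm{Bin}(k,p)/k)>p$. Let mode $0$ be deterministic with risk $A-\varepsilon$, which is possible by continuity. The rule eventually selects mode $0$ and loses $A-p-\varepsilon$.

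For $\mathsf S_\tau$, equation (1) gives the stated formula. For $\mathsf R_\delta$, take $p=1/2$ and raise the bias of each coin by $x=\frac12\min\{1,\sqrt{\delta/k}\}$. This costs divergence at most $4kx^2\le\delta$, so $A\ge1/2+x$. ∎

### A.3. Hiding Queries on Which the Judge Always Fails

**Lemma A.2.** Let $0<s<1$, $t\ge0$ and $h=\exp\{-t(1-\sqrt{1-s})-kg(s)\}$. There are laws $\mu_0\sim_k\mu_1$ such that $\mu_0$ is supported on $[0,s]$, $\mu_0(e^{tx})\le2$, and $\mu_1\{1\}=h$.

*Proof.* Let $p$ have degree at most $k$, with $|p(x)|\le e^{tx}$ on $[0,s]$. Off $[0,s]$, take the branch $Q(w)=\sqrt{w(w-s)}$ that behaves like $w$ at infinity. Define

$$
H(w)=p(w)\Big(\frac{2w-s+2Q(w)}s\Big)^{-k}e^{-t(w-Q(w))}.
$$

This function is holomorphic off $[0,s]$, including at infinity. As $w\to x\in[0,s]$, $Q$ becomes purely imaginary and the fraction tends to modulus one. Hence $|H(w)|\to|p(x)|e^{-tx}\le1$. The maximum principle gives $h|p(1)|=|H(1)|\le1$.

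By the Hahn–Banach and Riesz theorems, there is a signed measure $\Sigma$ on $[0,s]$ with $\int e^{tx}d|\Sigma|\le1$ and $\int p\,d\Sigma=hp(1)$ for every $p$ of degree at most $k$. Let $M\le1$ be the mass of $\Sigma^+$, and set

$$
\mu_0=\Sigma^++(1-M)\langle0\rangle,
\qquad
\mu_1=\Sigma^-+h\langle1\rangle+(1-M)\langle0\rangle.
$$

These measures agree on polynomials of degree at most $k$, including constants. Both are thus probability laws, and they have the stated properties. ∎

### A.4. Proof of the Temperature Threshold (Theorem 4.1)

**Lemma A.3.** Let $\varepsilon>0$, $\tau\to0$ and $2k\tau\to a\in(0,1]$. For all small $\tau$, there is a polynomial $p$ of degree at most $k$ with

$$
e^{(x-\omega(a)-\varepsilon)/\tau}\le p(x)\le e^{(x+\varepsilon)/\tau}\qquad(0\le x\le1).
$$

*Proof.* Fix $m$ with $1-\omega(a/m)<\varepsilon/2$. Put $s_i=ia/m$, $d=\lfloor k/m\rfloor$ and

$$
p(x)=\prod_{i=1}^m\big(2+T_d(2x/s_i-1)\big).
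$$

The $i$-th factor lies between $\frac12e^{dg(s_i/x)}$ and $3e^{dg(s_i/x)}$. So $\tau\log p$ converges uniformly to $V(x)=\frac a{2m}\sum_ig(s_i/x)$. Since $g$ is nonincreasing,

$$
\frac12\int_{a/m}^ag(s/x)\,ds\le V(x)\le\frac12\int_0^\infty g(s/x)\,ds=x.
$$

Using $g(s/x)\le g(s)$ on the two omitted ranges gives $x-V(x)\le1-\omega(a/m)+\omega(a)$. ∎

**Step 1. The lower bounds in (i) and (ii).** We may assume $2k\tau<1$. Apply Lemma A.2 with $t=1/\tau$ and $s=2k\tau$. It gives

$$
\mathsf S_\tau(\mu_0)\le\tau\log2,
\qquad
\mu_1\{1\}=e^{-(1-\omega(2k\tau))/\tau}. \tag{4}
$$

Hence $\mathsf S_\tau((1-w)\mu_0+w\mu_1)\ge\omega(2k\tau)+\tau\log w$. Taking $w=1$ proves (ii). Lemma A.1(a) gives

$$
\mathrm{Reg}_k(\mathsf S_\tau)\ge(1-2^{-G})\big(\omega(2k\tau)-\tau\log(2G)\big).
$$

Let $\tau\to0$ and then $G\to\infty$.

**Step 2. The upper bound in (i).** For $a\in(0,1]$, integrate the polynomial of Lemma A.3 against two matched laws. This gives $\Delta_k\le\omega(a)+2\varepsilon$. For $a=0$, use $\Delta_k\le1$. For $a>1$, use only the first $\lceil1/(2\tau)\rceil$ moments.

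**Step 3. Part (iii).** Let $J\sim\mathrm{Bin}(k+1,1/2)$. Let $\nu_1$ and $\nu_0$ be the laws of $J/(k+1)$ given that $k+1-J$ is even and odd, respectively. A difference of order $k+1$ annihilates polynomials of degree at most $k$, so $\nu_0\sim_k\nu_1$. Their integrals of $e^{x/\tau}$ are

$$
2^{-k-1}\big[(e^{2r}+1)^{k+1}\pm(e^{2r}-1)^{k+1}\big],
$$

which gives the lower bound.

The Laguerre polynomials satisfy $\sum_jw^jL_j(y)=(1-w)^{-1}e^{-yw/(1-w)}$ for $|w|<1$, and $|L_j(y)|\le e^{y/2}$ for $y\ge0$ (Szegő, 1975). With $t=1/\tau$ and $w=-r$, the identity becomes

$$
e^{tx}=(1+r)\sum_{j\ge0}(-r)^jL_j\big((1+1/r)tx\big).
$$

Truncating at degree $k$ has relative error on $[0,1]$ at most $\frac{1+r}{1-r}r^{k+1}e^{(1-r)t/(2r)}=b$. For matched laws, $\nu_1(e^{tx})/\nu_0(e^{tx})$ is therefore at most $(1+b)/(1-b)$. ∎

### A.5. Proof of the Sharp Constant (Theorem 4.2)

**Lemma A.4 (Temperature Shift).** Fix $\varepsilon\in(0,1)$. There is $\beta>0$ such that, for all large $k$, all $\sigma\ge\varepsilon$ and all $\nu_0\sim_k\nu_1$,

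$$
\mathsf S_{(\sigma+c_*+\varepsilon)/k}(\nu_1)\le\mathsf S_{\sigma/k}(\nu_0)+e^{-\beta k}.
$$

*Proof.* If $\sigma\ge1$, apply Theorem 4.1(iii) at $\tau=\sigma/k$. Then $r<1/2$, $b\le3er(0.83)^k$ and $\tau r\le1$. So $\Delta_k(\mathsf S_\tau)=O(0.83^k)$ uniformly in $\sigma$, and monotonicity in the temperature finishes this case.

Now let $\varepsilon\le\sigma<1$. Put $x_0=\mathsf S_{\sigma/k}(\nu_0)\in[0,1]$, so that $\nu_0(e^{k(x-x_0)/\sigma})=1$. Also put

$$
\theta=\frac{\sigma}{\sigma+c_*},\qquad t'=\frac k{\sigma+c_*},\qquad t=\frac k{\sigma+c_*+\varepsilon}.
$$

Then $k/3\le t<t'\le4k$ and $t'-t\ge\varepsilon k/4$.

*The tail of $\nu_1$.* We claim that, for $L>0$ with $\xi:=x_0+L\le1$,

$$
\nu_1[\xi,1]\le(24/\theta)\,e^{-t'L}. \tag{5}
$$

Set $s=x_0+\theta L$, $\gamma=g(s/\xi)$ and $D=t'L/\gamma$. By the definition of $c_*$,

$$
\gamma\ge\frac{1-s/\xi}{c_*}\ge\frac{\xi-s}{c_*}=\frac L{\sigma+c_*},
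$$

so $D\le k$.

Next we show that $\theta L\le s\gamma^2$. For $\gamma\ge1$, this follows from $s\ge\theta L$. For $\gamma<1$, use $\xi/s=\cosh^2(\gamma/2)$ and $\sinh^2(1/2)<0.28<c_*$ to get

$$
\theta L=\frac\sigma{c_*}(\xi-s)=\frac\sigma{c_*}\,s\sinh^2(\gamma/2)\le\frac{\sinh^2(1/2)}{c_*}\,s\gamma^2\le s\gamma^2.
$$

For $x\ge s$, the arithmetic–geometric mean inequality gives

$$
g(s/x)=2\operatorname{arsinh}\sqrt{\frac{x-s}s}\le2\sqrt{\frac{x-s}s}\le\frac{x-x_0}{\sqrt{s\theta L}}.
$$

Since $D=k\theta L/(\sigma\gamma)$, the last two bounds imply $Dg(s/x)\le k(x-x_0)/\sigma$.

The polynomial $p=1+T_{\lfloor D\rfloor}(2x/s-1)$ therefore satisfies $0\le p\le2+e^{k(x-x_0)/\sigma}$ on $[0,1]$. Its degree is at most $k$, so $\nu_1(p)=\nu_0(p)\le3$. On $[\xi,1]$ we have $p\ge\frac12e^{(D-1)\gamma}$. Also $e^\gamma\le4\xi/s\le4/\theta$. Markov's inequality proves (5).

Let $\eta=1/72$. Integrating (5) by parts gives

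$$
\int_{x>x_0+\eta}e^{t(x-x_0)}\,d\nu_1\le\frac{24}\theta\cdot\frac{t'}{t'-t}\,e^{-(t'-t)\eta}. \tag{6}
$$

This is exponentially small in $k$, uniformly in $\sigma$.

*The bulk of $\nu_1$.* Put $w=1+x-x_0-\eta$, which is at least $-1$. Let $J$ be the difference of two independent Poisson$(t/2)$ variables. For complex $y$ we have $\mathbb E\cosh(Jy)=e^{t(\cosh y-1)}$, and hence $e^{t(w-1)}=\mathbb E\,T_{|J|}(w)$. A Chernoff bound gives

$$
\epsilon_k:=\mathbb P(|J|>k)\le2e^{4k(\cosh(1/4)-1)-k/4}\le2e^{-k/9}.
$$

The polynomial $P=\mathbb E[T_{|J|}(w)\mathbf 1\{|J|\le k\}]$ has degree at most $k$. It is within $\epsilon_k$ of $e^{t(w-1)}$ when $w\le1$, and it lies in $[0,e^{t(w-1)}]$ when $w>1$. Using $\nu_1(P)=\nu_0(P)$ and multiplying by $e^{t\eta}$, we obtain

$$
\int_{x\le x_0+\eta}e^{t(x-x_0)}\,d\nu_1\le\nu_0(e^{t(x-x_0)})+2\epsilon_ke^{t\eta}\le1+4e^{-k/18}. \tag{7}
$$

The last step uses Jensen's inequality and $t\le k/\sigma$. Add (6) and (7), take logarithms, and divide by $t$. ∎

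**Step 1. The lower bounds.** Apply Lemma A.2 with $t=0$ and $s=s_*$. Put

$$
q=\min\Big\{1,\frac\delta{kg(s_*)+\log G}\Big\},
\qquad
\nu_i=(1-q)\langle s_*\rangle+q\mu_i.
$$

Then $\nu_0\sim_k\nu_1$ and $\mathsf R_\delta(\nu_0)\le s_*$. By (2), each mixture $(1-w)\nu_0+w\nu_1$ with $w\ge1/G$ has risk at least $s_*+q(1-s_*)$.

Taking $G=1$ gives $\Delta_k\ge c_*\min\{\delta/k,g(s_*)\}$, which proves the lower bound in (i). For general $G$, Lemma A.1(a) gives $\liminf_kk\,\mathrm{Reg}_k\ge(1-2^{-G})c_*\delta$. Let $G\to\infty$.

**Step 2. The upper bound in (ii).** For any $\tau>0$, apply Lemma A.4 with $\sigma=k\tau+\varepsilon$. By (1) and monotonicity,

$$
\mathsf R_\delta(\nu_1)\le\mathsf S_\tau(\nu_0)+\tau\delta+(c_*+2\varepsilon)\delta/k+e^{-\beta k}.
$$

Take the infimum over $\tau$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\limsup_kk\Delta_k\le c_*\delta$.

**Step 3. The upper bound in (i).** Let $\nu_0\sim_k\nu_1$ with $k\ge2$. The laws share a mean $\bar x$ and a variance $v$. Define

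$$
\Lambda_i(t)=\log\nu_i(e^{t(x-\bar x)})\ge0,
\qquad
\varphi_i(t)=\frac{\delta+\Lambda_i(t)}t,
$$

so that $\mathsf R_\delta(\nu_i)=\bar x+\inf\varphi_i$.

Let $t$ minimize $\varphi_0$ on $(0,t_0]$, where $t_0=(k+1)/3\ge1$. Since $\Lambda_0(y)/y$ is nondecreasing, $\varphi_0(t)\le\inf\varphi_0+\delta/t_0$. Also $\varphi_0'(t)\le0$, which says that $\int_0^ty\Lambda_0''(y)\,dy\le\delta$.

The law obtained by tilting $\nu_0$ by $e^{yx}$ has density at least $e^{-y}$. Its variance $\Lambda_0''(y)$ is therefore at least $e^{-y}v$, and so $v\min\{t,1\}^2\le2e\delta$. Every central moment of order at least two has absolute value at most $v$. Hence

$$
\varphi_1(t)-\varphi_0(t)\le\frac{2v}t\sum_{j>k}\frac{t^j}{j!}\le4e\delta\,\frac{\sum_{j>k}t^j/j!}{t\min\{t,1\}^2}.
$$

The last ratio is nondecreasing in $t$ because $k\ge2$. By (3), the right side is at most $e\delta/t_0$. Thus $\Delta_k\le(1+e)\delta/t_0\le12\delta/(k+1)$. ∎

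### A.6. Proofs for Finitely Many Queries

**Proof of Theorem 4.3.** Put $t=1/\tau$. For a polynomial $p=\sum_ja_jx^j$ of degree at most $k$, let $\hat p=\sum_ja_j\hat m_j$, with $\hat m_0=1$. This is an unbiased estimate of $\mathbb E_\rho p(\ell_\pi)$. In both upper bounds, the learner minimizes $\hat p$ over $\Pi$.

**Step 1. Upper bounds.** For $\kappa\ge1$, take $p(x)=\sum_{j\le k}(tx)^j/j!$. On $[0,1]$, Stirling's formula gives

$$
1\ge p(x)e^{-tx}\ge\mathbb P(\mathrm{Poisson}(t)\le k)=e^{-o(t)}.
$$

The estimate $\hat p$ averages $n$ independent variables in $[1,e^t]$, so its relative variance is at most $e^t/n$. For $\lambda>1$, it follows that $\tau\log\hat p-\mathsf S_\tau(\ell_\pi)\to0$ in probability, uniformly over instances.

For $\kappa\ge1/2$, use Lemma A.3 with $a=1$ and degree $k'=\min\{k,\lceil t/2\rceil\}$. The coefficients of $p$ in the basis $T_j(2x-1)$ are at most $2e^{t(1+\varepsilon)}$ in absolute value. The absolute monomial coefficients of $T_j(2x-1)$ sum to $T_j(3)\le6^j$. Hence $\sum_j|a_j|\le3\cdot6^{k'}e^{t(1+\varepsilon)}$.

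Since $\mathbb E\hat p\ge e^{-t\varepsilon}$, the relative standard deviation of $\hat p$ is at most $3\cdot6^{k'}e^{t(1+2\varepsilon)}/\sqrt n$. This tends to zero for $\lambda>4$ and $\varepsilon<0.05$. The regret is then at most $2\varepsilon+o(1)$ for every such $\varepsilon$.

**Step 2. Lower bounds.** Let $h=e^{-(1-\varepsilon)t}$ and $\nu_1=\nu_0+h(\langle1\rangle-\langle0\rangle)$, so that $\mathsf S_\tau(\nu_1)\ge\varepsilon$.

For (i), take $\nu_0=\langle0\rangle$ and $\varepsilon<1-\lambda$. The total variation in Lemma A.1(b) is at most $nh\to0$, and both judges are deterministic.

For (ii), take $\nu_0=(1-e^{-k})\langle0\rangle+e^{-k}\langle k\tau\rangle$, which has $\mathsf S_\tau(\nu_0)\le\tau\log2$. The laws $B(\nu_i)$ differ only at the two constant strings, so

$$
\chi^2\big(B(\nu_1)\,\|\,B(\nu_0)\big)\le h^2\big(2+e^k(k\tau)^{-k}\big).
$$

If $\lambda<2-\kappa+\kappa\log\kappa$ and $\varepsilon$ is small, then $n\chi^2\to0$, so the total variation vanishes. In both cases, Lemma A.1(b) gives regret at least $\varepsilon/2-o(1)$.

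Part (iii) follows from (4) and Lemma A.1(a) with $G=1$. ∎

**Proof of Proposition 4.4.** Theorem 4.2(i) and Lemma A.1(a) give the lower bound in $k$. For the bound in $n$, compare $\langle0\rangle$ with Bernoulli$(h)$, where $h=1/(4n)$. The latter has risk at least $q=\min\{1,\delta/\log4n\}$. This follows from (2) if $q\ge h$, and from its mean otherwise. Apply Lemma A.1(b) with $v=1/4$.

For the upper bound, let $t_0=\min\{(k+1)/3,\log(1/\zeta)\}$. Suppose the first $k$ moments of $\nu_0$ and $\nu_1$ differ by at most $2\zeta$. For $t\le t_0$,

$$
\mathsf S_{1/t}(\nu_1)-\mathsf S_{1/t}(\nu_0)\le\frac1t\Big(2\zeta(e^t-1)+\sum_{j>k}\frac{t^j}{j!}\Big)\le\frac3{t_0},
$$

by monotonicity of the middle expression and (3). Restricting (1) to $\tau\ge1/t_0$ costs at most $\delta/t_0$. ∎

### A.7. Proofs for Randomized Routers and Budgets

Both proofs use two random instances from Lemma A.1(c), built from matched laws $\nu_0$ and $\nu_1$. Call them worlds $0$ and $1$. Their data laws are within total variation $o(1)$, so $\mathbb E\bar\pi$ agrees between them up to $o(1)$.

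**Proof of Theorem 4.5.** All bounds below hold up to $o_{\mathbb P}(1)$ as $N\to\infty$.

For $\mathsf R_\delta$, let $D=\mathsf R_\delta(\nu_1)-\mathsf R_\delta(\nu_0)>0$, and let $y$ be the midpoint of the two risks. This risk commutes with nondecreasing affine maps. The excess risks in the two worlds are therefore at least $(1-\bar\pi)D/2$ and $\bar\pi D/2$. Their average is $D/4$. Take the supremum over matched pairs.

For $\mathsf S_\tau$ with $2k\tau<1$, use the pair in (4) and put $y=\omega(2k\tau)/2$. In world $0$, the excess over All-Reasoning is at least $(1-\bar\pi)y-\tau\log2$. In world $1$, the atom at $1$ makes the excess over All-Instruct at least $y-(1-\bar\pi)(1-y)$. Averaging with weights $1-y$ and $y$ gives at least $y^2-\tau\log2$. If $2k\tau\ge1$, the claim follows from any instance with two identical modes. ∎

**Proof of Theorem 4.6.** (i) Put $\tau=C/(4\delta)$, and apply Lemma A.2 with $t=1/\tau$ and $s=2k\tau=u/2$. Then

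$$
\log(1/h)\le ts+k\log(4/s)\le k\log(60/u).
$$

Let $q=\min\{1,\delta/(k\log(60/u))\}$, which is less than $\delta$. Let $\nu_i=(1-q)\langle0\rangle+q\mu_i$. By (1) and (2),

$$
\mathsf R_\delta(\nu_0)\le\tau\big(\log(1+q)+\delta\big)<C/2,
\qquad
\mathsf R_\delta(\nu_1)\ge q.
$$

Make mode $0$ free and always wrong. Make mode $1$ always right, with mean costs drawn from $\nu_i$.

In world $1$, safety and Lemma A.1(c) give $\mathbb E\bar\pi\le C/q+\alpha+o(1)$. The same bound then holds in world $0$. There, All-Reasoning has robust cost at most $C/2$ with probability $1-o(1)$. For large $N$, some realization with this property has $\mathbb E\bar\pi\le C/q+2\alpha$. Since $C/q=\max\{C,u\log(60/u)\}$, this proves (i).

(ii) Theorem 4.2(i) gives $\Delta_k(\mathsf R_\delta)<C/2$. For large $n$, the same holds for $\Delta_{k,\zeta}(\mathsf R_\delta)$, and Proposition 3.1 applies. ∎
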